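\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Local statistics of algebraic numbers of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe the algebraic numbers of fixed degree $n\ge2$ and naive height at most $Q\to\infty$ at the scale of their mean spacing. Near a random point with a density, tuples of conjugates converge to a point process built from a random lattice. On a compact interval, the normalized gaps have a limit law with tail of order $s^{-n-1}(\log s)^{n-1}$, and this law becomes exponential as $n\to\infty$. The pair correlation is Poissonian for $n=2$ and diverges for every $n\ge6$.
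\end{abstract}

\maketitle

\section{Introduction}
Let $n\ge2$, put $d=n+1$, and let $\xi_0,\dots,\xi_n$ be independent and uniform on $[-1,1]$. Write $\rho_k$ for the $k$-point correlation function of the real zeros of
\[
G(t)=\xi_nt^n+\dots+\xi_1t+\xi_0 .
\]
G\"otze, Kaliada and Zaporozhets~\cite{GKZ15} found an explicit formula for $\rho_k$. These functions govern the distribution of algebraic numbers. The \emph{height} of an algebraic number is the largest absolute value of a coefficient of its minimal polynomial over $\Z$. If $\A(Q)$ is the set of real algebraic numbers of degree $n$ and height at most $Q$, then for any interval $I$
\begin{equation}\label{macro}
\#(\A(Q)\cap I)=\frac{2^nQ^{d}}{\zeta(d)}\int_I\rho_1(x)\,dx+O(Q^n\log Q).
\end{equation}
This is due to Kaliada~\cite{Ka14}; see~\cite{GKZ20} for tuples of real and complex conjugates.

Algebraic numbers of bounded height were proposed in~\cite{BM71} as a generalization of Farey fractions. For the latter, the gap distribution was found by Hall~\cite{Ha70}, and the correlations of all orders by Boca and Zaharescu~\cite{BZ05}; rational points in higher dimensions are treated in~\cite{Ma13,AGM26}. For $n\ge2$, formula~\eqref{macro} gives no asymptotics on intervals shorter than $Q^{-1}$, whereas the mean spacing is of order $Q^{-d}$. At that scale Beresnevich~\cite{Be99} obtained a lower bound of the right order for the number of well separated points. To our knowledge, neither the gap distribution nor the pair correlation was known for any $n\ge2$.

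Our aim is to find the limit laws at the scale of the mean spacing. We obtain the local limit for tuples of conjugates in every degree, and the analogue of Hall's theorem for algebraic numbers and for algebraic integers. The correlations behave differently from the Farey case. The limit process always has Poissonian pair correlation, yet for $n\ge6$ the pair correlation of the algebraic numbers themselves grows at least like a power of $Q$. For $n=2$ it does converge. We leave its convergence for $n=3,4,5$ open, and we prove no rates of convergence.

We pass from spacings to random lattices, as in~\cite{EM04,MS10}. The main tool is the equidistribution of expanding curves, due to Shah~\cite{Sh09} and Yang~\cite{Ya20}. Its hypotheses are checked by means of the Schur functions that appear in~\cite{GKZ15}.

\section{Main result}
We identify the space $\cP_j$ of real polynomials of degree at most $j$ with $\R^{j+1}$, and write $\|P\|$ for the largest absolute value of a coefficient of $P$. Fix $k,l\ge0$ such that $m=k+2l$ satisfies $1\le m\le n$. Let $\Omega\subset\R^k\times\mathbb C^l\cong\R^m$ consist of the points with distinct coordinates, the last $l$ of which lie in the upper half-plane. For $\bx=(x_1,\dots,x_{k+l})$ put $x_{k+l+i}=\bar x_{k+i}$, $1\le i\le l$, and
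\[
F_\bx(t)=\prod_{i=1}^m(t-x_i),\qquad D_\bx=\{T\in\cP_{n-m}:\|F_\bx T\|\le1\}.
\]
By~\cite[Section 3]{GKZ15} and~\cite[Theorem 5.1]{GKZ20}, the correlation function of $k$ real and $l$ complex zeros of $G$ is
\begin{equation}\label{rho}
\rho_{k,l}(\bx)=2^{l-d}\prod_{1\le i<j\le m}|x_i-x_j|\int_{D_\bx}\prod_{i=1}^m|T(x_i)|\,dT .
\end{equation}
We put $\kappa(\bx)=2^n\rho_{k,l}(\bx)/\zeta(d)$.

Let $\A_{k,l}(Q)$ be the set of $\ba\in\Omega$ whose coordinates are conjugate algebraic numbers of degree $n$ and height at most $Q$. Seen from $\bx$ at the scale of the mean spacing, this set is the counting measure
\[
\Xi_{Q,\bx}=\sum_{\ba\in\A_{k,l}(Q)}\delta_{Q^{d/m}(\ba-\bx)} .
\]

A \emph{random lattice} of given covolume is one distributed according to the probability measure invariant under the special linear group. Let $\Lambda$ be a random lattice of covolume one in $\cP_{m-1}\times\cP_{n-m}=\R^d$. For $\bx\in\Omega$ define
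\begin{equation}\label{limit}
\Xi_\bx=\sum_{\substack{\pm(R,T)\in\Lambda\ \mathrm{primitive}\\ T\in D_\bx}}\delta_{\bz(R,T)},\qquad
\bz(R,T)=\left(-\frac{R(x_i)}{F_\bx'(x_i)T(x_i)}\right)_{1\le i\le k+l},
\end{equation}
where each pair of opposite vectors is counted once. Convergence of point processes refers to the vague topology.

\begin{theorem}\label{main}
Let $\bX$ be a random point of $\Omega$ that has a density and is independent of $\Lambda$. Then $(\bX,\Xi_{Q,\bX})$ converges in distribution to $(\bX,\Xi_\bX)$ as $Q\to\infty$.
\end{theorem}

For $m=n$ the polynomials $F_{\ba}$ are rational points of $\R^n$, and the theorem is a form of a result of Marklof~\cite{Ma13}.

\begin{proposition}\label{prop}
For every $\bx\in\Omega$ the process $\Xi_\bx$ is stationary and simple. Its first two correlation functions are the constants $\kappa(\bx)$ and $\kappa(\bx)^2$. If $n\to\infty$, and $\bx$ and a Borel set $B$ vary so that $\kappa(\bx)|B|=s$ is fixed, then the law of $\Xi_\bx(B)$ tends to the Poisson law with mean $s$.
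\end{proposition}

\section{Gaps between real algebraic numbers}\label{sgaps}
Take $(k,l)=(1,0)$, so that $\kappa$ is a positive continuous function on $\R$. Fix a compact interval $I=[a,b]$ with $a<b$. Let $\alpha_1<\dots<\alpha_N$ be the points of $\A(Q)\cap I$, and put
\begin{equation}\label{unfold}
\beta_j=Q^d\int_a^{\alpha_j}\kappa(x)\,dx,\qquad N_0=Q^d\int_I\kappa(x)\,dx .
\end{equation}
By~\eqref{macro} we have $N\sim N_0$, so the mean spacing of the $\beta_j$ tends to one. Implied constants may depend on $n$ and $I$.

\begin{theorem}\label{gaps}
For every $n\ge2$ and $s>0$ the limit
\[
\Phi_n(s)=\lim_{Q\to\infty}\frac1N\#\{j<N:\beta_{j+1}-\beta_j\le s\}
\]
exists and is positive. The function $\Phi_n$, which may depend on $I$, is a distribution function with mean one and density at most one. Moreover,
\[
1-\Phi_n(s)\asymp\frac{(\log s)^{n-1}}{s^{n+1}}\quad(s\to\infty),\qquad
\lim_{n\to\infty}\Phi_n(s)=1-e^{-s}.
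\]
\end{theorem}

Hall's distribution has a tail of order $s^{-2}$, in agreement with this formula at $n=1$. Unlike $\Phi_n$, it vanishes near zero.

On a compact interval, algebraic integers of degree $n+1$ have the same limit density as algebraic numbers of degree $n$, up to a constant factor~\cite{Ka17}. The gaps tell the two sets apart.

\begin{theorem}\label{integers}
Let $n\ge2$. In the definition of the $\beta_j$, replace $\A(Q)$ by the set of real algebraic integers of degree $n+1$ and height at most $Q$, and replace $\kappa$ by $2^{d}\rho_1$. Then the gaps $\beta_{j+1}-\beta_j$ have a continuous limit distribution function $\Psi_n$, and $1-\Psi_n(s)\asymp s^{-2}$ as $s\to\infty$.
\end{theorem}

\section{The pair correlation}\label{spairs}
For the points~\eqref{unfold} coming from $\A(Q)\cap I$, and for $s>0$, put
\[
\cR_r(s)=\frac1N\#\{j_1<\dots<j_r:\beta_{j_r}-\beta_{j_1}\le s\}.
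\]
The pair correlation is called \emph{Poissonian} if $\cR_2(s)\to s$ for all $s>0$ as $Q\to\infty$.

\begin{theorem}\label{pairs}
\textup{(a)} For every $n\ge2$ one can delete $o(N)$ of the points so that the pair correlation of the remaining ones is Poissonian.

\textup{(b)} For $n=2$ the pair correlation is Poissonian without any deletion.

\textup{(c)} For $n\ge6$, fixed $s>0$ and large $Q$, we have $\cR_2(s)\gg_s Q^{\theta_n}$, where
\[
\theta_n=\max_{e=2,\dots,n}\frac{(n+1-e)(e^2-e-n+2)}{en}-1>0 .
\]
Likewise $\cR_3(s)\gg_s Q^{(n-1)(n-2)/n^2}$ for $n\ge3$.
\end{theorem}

For example, $\theta_6=1/15$, and $\theta_n\sim n/4$ for large $n$. The excess that we exhibit comes from large clusters close to rational numbers.

\section{Proof of Proposition~\ref{prop}}
Given $\mathbf w\in\R^k\times\mathbb C^l$, define $R_T\in\cP_{m-1}$ by $R_T(x_i)=-w_iF'_\bx(x_i)T(x_i)$ for $i\le k+l$. The linear map $(R,T)\mapsto(R+R_T,T)$ has determinant one and translates $\Xi_\bx$ by $\mathbf w$. This proves stationarity.

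Let $S_B=\{(R,T):T\in D_\bx,\ \bz(R,T)\in B\}$ and $\Delta=\prod_{i<j\le m}|x_i-x_j|$. The map $R\mapsto(R(x_i))_{i\le k+l}$ has Jacobian $2^{-l}\Delta$, and $\prod_{i\le m}|F'_\bx(x_i)|=\Delta^2$. So~\eqref{rho} gives
\begin{equation}\label{vol}
|S_B|=|B|\,2^l\Delta\int_{D_\bx}\prod_{i=1}^m|T(x_i)|\,dT=2^d\rho_{k,l}(\bx)|B|=2\zeta(d)\kappa(\bx)|B| .
\end{equation}
For $d\ge3$ and $f\ge0$, the formulas of Siegel~\cite{Si45} and Rogers~\cite{Ro55} read
\begin{equation}\label{siegel}
\E\sum_{v}f(v)=\frac1{\zeta(d)}\int f,\qquad
\E\sum_{v\ne\pm w}f(v,w)=\frac1{\zeta(d)^2}\iint f,
\end{equation}
where $v,w$ run over the primitive vectors of $\Lambda$. Together with~\eqref{vol} they give both correlation functions. The second formula gives no mass to $\bz(v)=\bz(w)$, so the process is simple.

Rogers~\cite{Ro56} proved that, for any symmetric Borel sets in $\R^d$ of fixed volume $2s$, the number of pairs $\pm v$ of nonzero points of $\Lambda$ in the set is asymptotically Poisson with mean $s$ as $d\to\infty$. Apply this to $\zeta(d)^{-1/d}S_B\subset S_B$. By~\eqref{siegel}, the expected number of lattice points of $S_B$ that are imprimitive or lie outside this subset is $O(s(\zeta(d)-1))=o(1)$. The last assertion follows.

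\section{Proof of Theorem~\ref{main}}\label{smain}
For $\tau>0$ and an $m\times(d-m)$ matrix $Y$ put
\[
a_\tau=\diag(\tau^{d-m}1_m,\tau^{-m}1_{d-m}),\qquad u(Y)=\begin{pmatrix}1_m&Y\\0&1_{d-m}\end{pmatrix},
\]
and let $V_0=\{0\}\times\R^{d-m}$.

\begin{lemma}[Yang]\label{yang}
Let $\phi$ be an analytic map from a compact interval $J$ to $\SL_d(\R)$. Suppose that the curve $\phi(s)^{-1}V_0$ in the Grassmannian lies in no proper Schubert variety, and in no set $gHV_0$, where $g\in\SL_d(\R)$ and $H$ is a proper unimodular algebraic subgroup containing all $a_\tau$. If $s$ is uniform on $J$, then $a_\tau\phi(s)\Z^d$ converges in distribution to $\Lambda$ as $\tau\to\infty$.
\end{lemma}
\begin{proof}
This is a special case of the equidistribution theorem of~\cite{Ya20}. That theorem excludes only the unstable Schubert varieties, which are proper, and only subgroups with a closed orbit of finite volume, which are unimodular.
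\end{proof}

\begin{lemma}\label{pluecker}
The hypotheses of Lemma~\ref{yang} hold if the Pl\"ucker coordinates of $\phi(s)^{-1}V_0$ are linearly independent functions of $s$.
\end{lemma}
\begin{proof}
A proper Schubert variety lies in a hyperplane of the Pl\"ucker space. Since the curve is analytic, it remains to show that $HV_0$ lies in finitely many hyperplanes.

The Lie algebra of $H$ splits as $\mathfrak h_+\oplus\mathfrak h_0\oplus\mathfrak h_-$, where $a_\tau$ acts by $\tau^d,1,\tau^{-d}$. Unimodularity gives $\dim\mathfrak h_+=\dim\mathfrak h_-$. The two off-diagonal blocks generate $\mathfrak{sl}_d$, so $\mathfrak h_+$ is a proper subspace of the upper right block. Up to sign, the entries of $Y$ are among the Pl\"ucker coordinates of $u(Y)V_0$. Hence $\exp(\mathfrak h_+)V_0$ lies in a hyperplane. As $\exp(\mathfrak h_0\oplus\mathfrak h_-)$ fixes $V_0$, this hyperplane contains $hV_0$ for all $h\in H$ near the identity. By analyticity it does so on the whole identity component. Finally, $H$ has finitely many components.
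\end{proof}

Put $\varepsilon=Q^{-d/m}$. Division by $F_\bx$ with remainder defines a lattice of covolume one,
\[
\Lambda_Q(\bx)=\{(R,T)\in\cP_{m-1}\times\cP_{n-m}:\ Q(F_\bx T+\varepsilon R)\in\Z[t]\}.
\]

\begin{lemma}\label{equi}
The pair $(\bX,\Lambda_Q(\bX))$ converges in distribution to $(\bX,\Lambda)$.
\end{lemma}
\begin{proof}
The map sending $P\in\cP_n$ to its remainder modulo $F_\bx$ has matrix
\[
\big(1_m\ \ Y(\bx)\big)=V(\bx)^{-1}\big(x_i^j\big)_{1\le i\le m,\,0\le j\le n},
\]
where $V(\bx)$ is the Vandermonde matrix. The quotient is obtained from the top $d-m$ coefficients of $P$ by a unipotent matrix $b(\bx)$. Thus
\begin{equation}\label{factor}
\Lambda_Q(\bx)=\diag(1_m,b(\bx))\,a_\tau u(Y(\bx))\Z^d,\qquad \tau=Q^{1/m}.
\end{equation}
The subspace $u(Y(\bx))^{-1}V_0$ is the kernel of the remainder map. Up to sign, its Pl\"ucker coordinates are the maximal minors
\[
\det\big(x_i^{j_r}\big)_{i,r\le m}\big/\det V(\bx),\qquad 0\le j_1<\dots<j_m\le n.
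\]
These are distinct Schur functions; the entries of $Y(\bx)$ give the hook functions of~\cite[Proposition 2.2]{GKZ15}. They are therefore linearly independent polynomials on $\R^k\times\mathbb C^l\cong\R^m$.

Let $\gamma(s)=(e^{c_1s}-1,\dots,e^{c_ms}-1)$, with real $c_i$ linearly independent over $\mathbb Q$. No nonzero polynomial vanishes on an arc of $\bx+\gamma(s)$. By Lemmas~\ref{yang} and~\ref{pluecker}, for every $\bx\in\R^m$, $\eta>0$ and bounded continuous $f$,
\[
\frac1\eta\int_0^\eta f\big(a_\tau u(Y(\bx+\gamma(s)))\Z^d\big)\,ds\to\E f(\Lambda).
\]
Integrate this against $w\in L^1(\R^m)$. Since $\sup_{0\le s\le\eta}\|w(\cdot-\gamma(s))-w\|_{L^1}\to0$ as $\eta\to0$, we get
\[
\int w(\bx)f\big(a_\tau u(Y(\bx))\Z^d\big)\,d\bx\to\E f(\Lambda)\int w .
\]
So $(\bX,a_\tau u(Y(\bX))\Z^d)$ converges to $(\bX,\Lambda)$. The first factor in~\eqref{factor} is continuous in $\bx$ and preserves the law of $\Lambda$.
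\end{proof}

For $m=1$ we have $Y(x)=(x,\dots,x^n)$, and Shah's theorem~\cite{Sh09} can replace Lemma~\ref{yang}. The results of Sections~\ref{sgaps} and~\ref{spairs} need only this case.

Now let $\Xi'_{Q,\bx}$ be defined like $\Xi_{Q,\bx}$, but with the tuples of zeros of all primitive integer polynomials $\pm P\in\cP_n$ with $\|P\|\le Q$. Only $o(Q^d)$ of these are reducible or of degree less than $n$~\cite{vW36}. Each has $O(1)$ tuples of zeros, and a tuple is seen in a given bounded window only from a set of $\bx$ of measure $O(\varepsilon^m)=O(Q^{-d})$. Thus $\Xi'_{Q,\bX}=\Xi_{Q,\bX}$ on the window with probability tending to one.

By Lemma~\ref{equi} and Skorokhod's representation, it suffices to prove the following. If $\bx_Q\to\bx\in\Omega$ and $\Lambda_Q(\bx_Q)\to\Lambda$ along a sequence of $Q$, then $\Xi'_{Q,\bx_Q}$ tends to the measure~\eqref{limit}. By~\eqref{siegel} we may assume that every nonzero $(R,T)\in\Lambda$ has $\|F_\bx T\|\ne1$ and $T(x_i)\ne0$ for all $i$.

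Suppose that $P=Q(F_{\bx_Q}T_Q+\varepsilon R_Q)$ contributes a point to a given bounded window. Then $|P(x_{Q,i})|\ll Q\varepsilon$ for all $i\le m$. Hence $R_Q$ is bounded, by interpolation, and $T_Q$ is bounded because $\|P\|\le Q$. So only lattice vectors in a fixed ball matter, both for $\Xi'_{Q,\bx_Q}$ and for~\eqref{limit}. Choose the ball with no point of $\Lambda$ on its boundary. For large $Q$ the primitive vectors of $\Lambda_Q(\bx_Q)$ in it correspond bijectively to those of $\Lambda$, with $(R_Q,T_Q)\to(R,T)$.

For each of them $P/Q\to F_\bx T$, so eventually $\|P\|\le Q$ if and only if $T\in D_\bx$. Moreover,
\[
\frac{P(x_{Q,i}+\varepsilon z)}{Q\varepsilon}\to R(x_i)+zF'_\bx(x_i)T(x_i)
\]
locally uniformly in $z\in\mathbb C$. By Hurwitz's theorem the left side eventually has exactly one zero in any large disc, and this zero tends to the $i$-th coordinate of $\bz(R,T)$. For $i\le k$ it is real, by uniqueness. This proves the theorem.

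\section{Proof of Theorem~\ref{gaps}}
Put $\nu_j(s)=\#\{i:0<\beta_i-\beta_j\le s\}$. We begin with a standard passage from a random point to a typical point of the sequence.

\begin{lemma}\label{palm}
Let $0\le\beta_1<\dots<\beta_N\le N_0$ depend on $Q$, with $N\sim N_0\to\infty$, and let $U$ be uniform on $[-1,N_0]$. Suppose that $\Theta_Q=\sum_j\delta_{\beta_j-U}$ converges in distribution to a simple stationary process $\Theta$ whose first two correlation functions equal one. Then for each $s>0$ the empirical law of the $\nu_j(s)$ converges to the law of a random variable $\nu(s)$ with mean $s$. The function $\Phi(s)=\P(\nu(s)\ge1)$ is positive, nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{pk}
p(s):=\P\big(\Theta(0,s]=0\big)=1-\int_0^s(1-\Phi(u))\,du .
\end{equation}
\end{lemma}
\begin{proof}
For a function $h$ on the integers let $S_h(\Theta)=\sum_{z\in\Theta\cap[0,1]}h(\Theta(z,z+s])$, and define the law of $\nu(s)$ by $\E h(\nu(s))=\E S_h(\Theta)$. Almost surely $\Theta$ has no point at $0$ or $1$ and no two points at distance $s$. So $S_h(\Theta_Q)\to S_h(\Theta)$ in distribution. The variables $\Theta_Q[0,1]$ converge in distribution, and their means $N/(N_0+1)$ tend to $\E\Theta[0,1]$. Hence they are uniformly integrable. For bounded $h$ it follows that
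\[
\frac1{N_0+1}\sum_jh(\nu_j(s))=\E S_h(\Theta_Q)\to\E h(\nu(s)).
\]
The second correlation function gives $\E\nu(s)=s$, hence $0<\Phi(s)\le s$. It also gives $0\le\Phi(s')-\Phi(s)\le s'-s$ for $s'>s$. Identity~\eqref{pk} is the Palm--Khinchin formula, obtained by counting the last point of $\Theta$ in $(0,s]$.
\end{proof}

For the points~\eqref{unfold}, conditionally on $U\ge0$ we can write $U=Q^d\int_a^X\kappa$, where $X$ has density proportional to $\kappa$ on $I$. On bounded windows $\beta_j-U=(\kappa(X)+o(1))Q^d(\alpha_j-X)$. By Theorem~\ref{main} and Proposition~\ref{prop}, the lemma applies with $\Theta$ equal to $\Xi_X$ dilated by $\kappa(X)$. Thus $\Phi_n=\Phi$ exists.

As $n\to\infty$, Proposition~\ref{prop} gives $p(s)\to e^{-s}$, since it allows the base point to vary arbitrarily. The functions $p$ are convex, so their derivatives converge too, and $\Phi_n(s)\to1-e^{-s}$.

For the tail we need the probability that a random lattice avoids a wedge. The induction over hyperplane sections below follows the approach of Str\"ombergsson~\cite{St11}, who treated balls, cones and cylinders.

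\begin{lemma}\label{wedge}
For $j\ge2$ let $W_j=\{y\in\R^j:|y|<1,\ y_1>0,\ y_2>0\}$. The probability $\pi_j(L)$ that a random lattice of covolume $1/L$ misses $W_j$ satisfies
\[
\pi_j(L)\asymp_j L^{1-j}(\log L)^{j-2}\qquad(L\to\infty).
\]
\end{lemma}
\begin{proof}
Note that $\pi_j$ is nonincreasing. In this proof let $\Lambda\subset\R^j$ be the random lattice of covolume $1/L$, and $\Lambda^*$ its dual. For $f\ge0$,
\begin{equation}\label{section}
\E\sum_{v\in\Lambda^*\ \mathrm{primitive}}f(v,\Lambda\cap v^\perp)=\frac1{\zeta(j)L}\int_{\R^j}\E f(v,\Lambda_v)\,dv,
\end{equation}
where $\Lambda_v$ is a random lattice of covolume $|v|/L$ in $v^\perp$. Indeed, both sides define invariant measures on the same homogeneous space of $\SL_j(\R)$, and Siegel's formula fixes the constant.

For $j\ge3$ put $\omega=v/|v|$ and $r=(1-\omega_1^2-\omega_2^2)^{1/2}$. When $\omega$ is uniform on the sphere, $r$ has density $(j-2)r^{j-3}$ on $[0,1]$. The section $W_j\cap v^\perp$ is a wedge of the unit ball of $v^\perp$, whose angle $\vartheta$ satisfies
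\[
(\cos\vartheta,\sin\vartheta)=\frac{(\omega_1\omega_2,\ r)}{\sqrt{(1-\omega_1^2)(1-\omega_2^2)}} .
\]
In particular $\sin\vartheta\ge r$. If $\vartheta>\pi/2$, the section contains a copy of $W_{j-1}$. Otherwise let $A:\R^{j-1}\to v^\perp$ send the first two basis vectors to the unit vectors that lie in the two faces and are orthogonal to the edge, and the others to an orthonormal basis of the edge. Then $|Ay|^2=|y|^2+2y_1y_2\cos\vartheta$, so
\begin{equation}\label{A}
|\det A|=\sin\vartheta,\qquad |Ay|\le\sqrt2\,|y|,\qquad 2^{-1/2}AW_{j-1}\subset W_j\cap v^\perp\subset AW_{j-1}.
\end{equation}

\emph{Upper bound.} If $\Lambda$ misses $W_j$, its covering radius is $\gg1$. By transference, $\Lambda^*$ has a primitive vector $v$ with $|v|\ll1$. Moreover $\Lambda\cap v^\perp$ misses the section. Hence~\eqref{section} gives $\pi_2(L)\ll1/L$ and, for $j\ge3$ and some $c>0$,
\[
\pi_j(L)\ll\frac1L\int_0^1r^{j-3}\pi_{j-1}(crL)\,dr\ll L^{1-j}\int_0^{cL}u^{j-3}\pi_{j-1}(u)\,du .
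\]
The upper bound follows by induction.

\emph{Lower bound.} Call a lattice in $\R^j$ \emph{good} if it misses $W_j$ and its dual has no nonzero vector shorter than $2^{-j/2}$. We prove the bound for the probability $\pi_j^*(L)$ of being good. Let $v\in\Lambda^*$ be primitive, with $1/2\le|v|\le1$ and $\omega_1,\omega_2\ge1/2$. All points of $\Lambda$ in the open unit ball lie in $v^\perp$. Every vector of $\Lambda^*\setminus\Z v$ projects to a nonzero vector of the dual of $\Lambda\cap v^\perp$.

For $j=2$ and $L\ge1$ these facts show that $\Lambda$ is good. For $j\ge3$ we have $\vartheta<\pi/2$ and $r\le\sin\vartheta\le4r$, and by~\eqref{A} they show that $\Lambda$ is good whenever $A^{-1}(\Lambda\cap v^\perp)$ is. A good lattice has only $O(1)$ dual vectors of length at most one, so the sum in~\eqref{section} counts it $O(1)$ times. Thus $\pi_2^*(L)\gg1/L$. For $j\ge3$, the lattice $A^{-1}\Lambda_v$ has covolume $\asymp1/(rL)$, and for each $r\le1/2$ the condition $\omega_1,\omega_2\ge1/2$ has conditional probability $\gg1$. By induction, for large $L$,
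\[
\pi_j^*(L)\gg\frac1L\int_{L^{-1/2}}^{1/2}r^{j-3}(rL)^{2-j}(\log L)^{j-3}\,dr\gg L^{1-j}(\log L)^{j-2}.\qedhere
\]
\end{proof}

Condition on $X=x$. Use the linear coordinates $y_1=-\kappa(x)R/s$ and $y_2=T(x)-y_1$, together with the $d-2$ nonconstant coefficients of $T$. In these coordinates $\Lambda$ has covolume $\kappa(x)/s$. Up to a null event, $\Theta(0,s]=0$ means that $\Lambda$ misses
\[
\{y_1>0,\ y_2>0,\ T\in D_x\}.
\]
Primitivity can be ignored because this set is stable under contraction. On the quadrant $y_1,y_2>0$ we have $|y|\asymp\|(t-x)T\|$ uniformly in $x\in I$. So the set lies between two constant multiples of $W_d$, and Lemma~\ref{wedge} gives
\[
p(s)\asymp s^{-n}(\log s)^{n-1}.
\]
In particular $p(s)\to0$. By~\eqref{pk}, $\Phi$ is a distribution function with mean one, and $p(s)=\int_s^\infty(1-\Phi)$. For $C>1$, monotonicity gives
\begin{equation}\label{tail}
\frac{p(s)-p(Cs)}{Cs}\le1-\Phi(s)\le\frac{2p(s/2)}s .
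\end{equation}
Taking $C$ to be a large constant completes the proof.

\section{Proof of Theorem~\ref{integers}}
For a monic polynomial $P$ of degree $d$ put
\[
y(P,x)=(y_0,\dots,y_n)=\Big(Q^nP(x),\frac{P'(x)}Q,\dots,\frac{P^{(n)}(x)}{n!\,Q}\Big).
\]
As $P$ runs over the monic integer polynomials of degree $d$, these vectors form an affine lattice $\Gamma_Q(x)$. Its linear part is $\Lambda_Q(x)$, with $T$ expanded in powers of $t-x$. Let $\Gamma=\Lambda+\xi$, with $\xi$ uniform modulo $\Lambda$.

\begin{lemma}\label{affine}
If $X$ is uniform on a compact interval $J$, then $\Gamma_Q(X)$ converges in distribution to $\Gamma$.
\end{lemma}
\begin{proof}
We use the strategy of~\cite{EM04}, with a covering argument in the spirit of~\cite{BV10}. Affine lattices form a torus bundle over lattices. So by Lemma~\ref{equi} the laws are tight, and any limit $\mu$ projects to the law of $\Lambda$. Let $u_\tau$ be the shear $y_0\mapsto y_0+\tau y_1$. By Taylor's formula, $\Gamma_Q(x+\tau Q^{-d})$ is the image of $\Gamma_Q(x)$ under an affine map that does not depend on $x$ and tends to $u_\tau$. Hence $\mu$ is invariant under the flow $u_\tau$. The law of $\Lambda$ is ergodic for this flow, so almost every ergodic component of $\mu$ also projects to it.

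By Ratner's theorem~\cite{Ra91}, such a component is the invariant probability measure on a closed orbit of a closed group $H$ of affine maps containing all $u_\tau$. The linear parts of $H$ must fill $\SL_d(\R)$, so $H$ contains either all translations or no nontrivial one. In the first case the component is the law of $\Gamma$. In the second, $H\cong\SL_d(\R)$ fixes a point $w$, by semisimplicity, and $u_\tau w=w$ gives $w_1=0$. Let $\Lambda'+\xi'$ lie on the orbit. Its stabilizer in $H$ is a lattice, and hence has finite index in $\SL(\Lambda')$. Thus $w-\xi'$ has a finite $\SL(\Lambda')$-orbit in $\R^d/\Lambda'$, so it is a torsion point.

Suppose that $\mu$ is not the law of $\Gamma$. Then there are $c,C>0$ and an integer $r\ge1$ with the following property. For every $\eta>0$ and infinitely many $Q$, the set $\Sigma$ of $x\in J$ such that
\begin{equation}\label{bad}
\max_i|y_i(P,x)|<C,\qquad |y_1(P,x)|<\eta
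\end{equation}
for some monic $P\in r^{-1}\Z[t]$ of degree $d$ has measure at least $c$.

Finitely many $P$ occur. Each contributes $O(1)$ intervals, which have length $o(1)$ because $P$ is monic. Fix $K\ge1$. Choosing greedily by length, select intervals $J_i$, belonging to polynomials $P_i$, whose concentric dilates $KJ_i$ are disjoint. Every interval $J'$ of the family can then be assigned to some $J_i$ with $|J'|\le|J_i|$ and $J'\subset3KJ_i$. The intervals $J'$ that belong to the same polynomial as their $J_i$ have total length $\ll\sum|J_i|\ll1/K$.

Now let $J'$ belong to $P\ne P_i$. The coordinates of $y(P_i,x)$ are polynomials in $x$ of degree at most $d$. So on $3KJ_i$ they satisfy~\eqref{bad} up to a factor $O(K^d)$. Hence for $x\in J'$ the linear part of $\Gamma_Q(x)$ contains the nonzero vector $r(y(P,x)-y(P_i,x))$, which lies in a fixed closed box of volume $O(K^{d^2}\eta)$. By Lemma~\ref{equi} and~\eqref{siegel}, the set of such $x$ has measure $O(K^{d^2}\eta)+o(1)$. Therefore
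\[
|\Sigma|\ll K^{-1}+K^{d^2}\eta+o(1).
\]
For large $K$ and small $\eta$ this is a contradiction.
\end{proof}

Since $J$ is arbitrary, $(X,\Gamma_Q(X))$ converges to the independent pair $(X,\Gamma)$ for every $X$ with a density. We have
\[
P/Q=Q^{-d}y_0+\sum_{j=1}^ny_j(t-x)^j+Q^{-1}(t-x)^d,
\]
and only $o(Q^d)$ monic $P$ of height at most $Q$ are reducible~\cite{vW36}. So the argument at the end of Section~\ref{smain} applies, with all points of $\Gamma_Q(x)$ in place of pairs of primitive vectors. The local limit at $x$ consists of the points $-y_0/y_1$, where $y\in\Gamma$ and $\|\sum_{j\ge1}y_j(t-x)^j\|\le1$. It is stationary by $u_\tau$-invariance.

Averaging over $\xi$ and using Siegel's formula shows that the first two correlation functions of $\Gamma$ equal one. By~\eqref{vol}, those of the local limit are $2^d\rho_1(x)$ and its square. Also $N\sim N_0$. Indeed, $P/Q$ differs by $t^d/Q$ from a point of a grid that equidistributes in $[-1,1]^d$, so the average number of zeros of $P$ in $I$ tends to $\int_I\rho_1$. Thus Lemma~\ref{palm} applies and yields $\Psi_n$.

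The variable $\Theta(0,s]$ has mean and variance $s$, so $p(s)\le1/s$. Conversely, after a linear change of coordinates, $p(s)$ is at least the probability that a random affine lattice of covolume $1/L$ misses the open unit ball, for some $L\asymp s$. By~\eqref{siegel} and the second moment method, with probability $\gg1/L$ its linear part has a nonzero dual vector $v$ with $|v|\le1/4$. The value of $\langle v,\cdot\rangle$ modulo one is constant on the affine lattice and uniformly distributed. With conditional probability $1/2$ it lies in $[1/4,3/4]$, and then the ball is missed. Hence $p(s)\asymp1/s$, and~\eqref{tail} finishes the proof.

\section{Proof of Theorem~\ref{pairs}}
Note that $\cR_2(s)=N^{-1}\sum_j\nu_j(s)$. In this section implied constants may also depend on $s$.

\subsection{Deleting a few points}
Delete the $\beta_j$ with $\nu_j(1)>M$. At most $M+1$ points remain in any unit interval. So the counts for the remaining points satisfy
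\[
\nu_j'(s)\le\min\{\nu_j(s),\lceil s\rceil(M+1)\}.
\]
For fixed $M$, Lemma~\ref{palm} shows that the average of the right side has a limit not exceeding $s$. By a diagonal argument there is $M=M(Q)\to\infty$ such that $\limsup N^{-1}\sum\nu_j'(s)\le s$ for all rational $s$, and hence for all $s$. By tightness of the $\nu_j(1)$, only $o(N)$ points are deleted. This does not change the limit $\Theta$. So Lemma~\ref{palm} applies to the remaining points, and Fatou's lemma gives $\liminf N^{-1}\sum\nu'_j(s)\ge s$. This proves~(a).

\subsection{Quadratic irrationals}
Let $n=2$ and $\nu_j=\nu_j(s)$. By Lemma~\ref{palm}, it suffices to show that for large fixed $M_0$
\begin{equation}\label{ui}
\sum_{j:\,\nu_j>M_0}\nu_j\ll Q^3/M_0+o(Q^3).
\end{equation}
Suppose that $M<\nu_j\le2M$, where $M\ge M_0$. Let $\mathcal K\subset\Z^3$ consist of the minimal polynomials of $\alpha=\alpha_j$ and of the numbers counted by $\nu_j$. Then $\#\mathcal K\ge M/2$, and every $P\in\mathcal K$ satisfies $\|P\|\le Q$ and $|P(\alpha)|\ll Q^{-2}$. In particular, any three elements of $\mathcal K$ have determinant $O(1)$.

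We use an elementary remark. Suppose that a finite subset of a lattice of rank $r$ has full rank, and let $h$ be the largest finite index of a sublattice generated by $r$ of its elements. By Cramer's rule, all its elements have coordinates in $[-1,1]$ with respect to these $r$ vectors. So the set has at most $3^rh$ elements.

For large $M_0$ it follows that $\mathcal K$ does not span $\R^3$. It therefore spans a plane $\bq^\perp$, where $\bq=(q_0,q_1,q_2)\in\Z^3$ is primitive and $q_0\ge0$. The remark also gives $P_1,P_2\in\mathcal K$ with $P_1\times P_2=h\bq$ and $h\gg M$. Since
\[
(P_1\times P_2)\times(1,\alpha,\alpha^2)=P_1(\alpha)P_2-P_2(\alpha)P_1,
\]
we get $|\bq|\ll Q^2/M$ and $|q_i-q_0\alpha^i|\ll1/(QM)$. Hence, for large $Q$ and some $\delta\asymp1/(QM)$,
\begin{equation}\label{parabola}
|\bq|\asymp q_0\ll Q^2/M,\qquad 0<|q_1^2/q_0-q_2|<\delta .
\end{equation}
The difference is nonzero because otherwise the minimal polynomial of $\alpha$ would vanish at $q_1/q_0$. By the remark once more, $\bq^\perp$ contains $O(Q^2/q_0)$ integer points of height at most $Q$. So each $\bq$ arises from $O(Q^2/q_0)$ indices $j$.

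Let $K(Z)$ be the number of solutions of~\eqref{parabola} with $Z\le q_0<2Z$. We have shown that
\begin{equation}\label{dyadic}
\sum_{j:\,M<\nu_j\le2M}\nu_j\ll MQ^2\sum_{Z=2^i\ll Q^2/M}\frac{K(Z)}Z .
\end{equation}
Vaughan and Velani~\cite[Theorem 1]{VV06} proved the following for a function $f$ with continuous nonvanishing second derivative on a compact interval, and $0<\delta<1/2$. The number of pairs $(p,q)$ with $1\le q\le Z$, $p/q$ in the interval and $qf(p/q)$ within $\delta$ of an integer is $O(\delta Z^2+\delta^{-1/2}Z)$. With $f(x)=x^2$, this bounds~\eqref{dyadic} by
\[
O\big(Q^3/M+Q^{5/2}M^{3/2}\log Q\big).
\]
We use this bound for $M\le Q^{1/4}$.

For larger $M$, note that the nonzero integer $q_1^2-q_0q_2$ takes $O(\delta Z)$ values. Fix one. If $q_2\ne0$, there are $O(Z)$ choices of $q_1$, and then $O(Z^{1/16})$ choices of $q_0$ by the divisor bound. If $q_2=0$, there are $O(Z)$ choices in all. So $K(Z)\ll\delta Z^{2+1/16}$, and~\eqref{dyadic} is $O(Q^{3+1/8}/M)$. Summing over $M=2^iM_0$ gives~\eqref{ui}, with error term $O(Q^{23/8}\log Q)$. This proves~(b).

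\subsection{Clusters near rational numbers}
Fix an integer $e$ with $2\le e\le n$, and put
\[
Z=Q^{(d-e)/(en)},\qquad \eta=\frac1{QZ^n}=Q^{-d/e},\qquad M=\Big(\frac Q{Z^e}\Big)^{d-e}=Z^{e(e-1)} .
\]
The middle third of $I$ contains $\gg Z^2$ reduced fractions $p/q$ with $Z\le q\le2Z$. Take one of them. Fix a monic $P_0\in\Z[t]$ of degree $n$ that is irreducible modulo $2$, and let
\[
\mathcal S=\{P\in\cP_n\cap\Z[t]:\ P\equiv P_0\ (\mathrm{mod}\ 2),\ \ q^nP(p/q)=1\}.
\]
The integer $q^nP_0(p/q)$ is odd, and $p^n,q^n$ are coprime. So $\mathcal S$ contains a polynomial $P_0+2(ut^n+v)$ with $u,v\in\Z$. All elements of $\mathcal S$ are primitive and irreducible of degree $n$, and no two are proportional. Hence no two have a common zero.

Let $P^*=q^{-n}+c_0Q(t-p/q)$, where the constant $c_0>0$ is so small that $\|P^*\|\le Q/2$. Put $\mathcal S(c)=\{P\in\mathcal S:\|P-P^*\|\le cQ\}$. For a small constant $c>0$, every $P\in\mathcal S(2c)$ satisfies $\|P\|\le Q$ and $P'\ge c_0Q/2$ on $I$. So it has a unique zero $\alpha(P)$ in $I$, and
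\[
\alpha(P)\in\A(Q),\qquad|\alpha(P)-p/q|\ll\eta .
\]
The set $\mathcal S$ lies in the affine hyperplane $P(p/q)=q^{-n}$, which contains $P^*$. It is invariant under translation by the $n$ independent vectors $2(qt-p)t^i$, $0\le i<n$, which have length $O(Z)=o(Q)$. Therefore $\#\mathcal S(c)\gg(Q/Z)^n$. Since $\eta=o(Z^{-2})$, different fractions give different numbers $\alpha(P)$. In total we obtain $\gg Z^{2-n}Q^n$ numbers $\alpha(P)$ with $P\in\mathcal S(c)$.

Each of them lies in a cluster. For a small constant $c'>0$, there are $\gg M$ integer polynomials $S\in\cP_{n-e}$ with $\|S\|\le c'Q/Z^e$. For each of them $\tilde P=P+2(qt-p)^eS$ belongs to $\mathcal S(2c)$, and
\[
|\tilde P(\alpha(P))|\ll(Z\eta)^e\,c'Q/Z^e=c'Q^{1-d}.
\]
Thus $|\alpha(\tilde P)-\alpha(P)|\ll c'Q^{-d}$. If $c'$ is small enough, the corresponding points~\eqref{unfold} are within $s/2$ of each other. As $N\asymp Q^{n+1}$ and $M\to\infty$, we conclude that
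\[
\cR_2(s)\gg Z^{2-n}M/Q,\qquad \cR_3(s)\gg Z^{2-n}M^2/Q .
\]
The best choice of $e$ in the first bound gives $Q^{\theta_n}$. Taking $e=n-1$ shows that
\[
\theta_n\ge\frac{n^2-7n+8}{n(n-1)},
\]
which is positive for $n\ge6$. Taking $e=n$ in the second bound gives the exponent $(n-1)(n-2)/n^2$. This proves~(c).

\end{document}
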